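# No Finite-Letter Chen–Berger Bound Is Tight for Quadratic Gaussian Robust Distributed Source Coding with $0<|\rho|<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles whether the random coding scheme of Chen and Berger is optimal for robust distributed coding of two Gaussian sources under squared error. For every correlation coefficient with $0<|\rho|<1$ it is not, and neither is its $k$-letter extension for any $k$, even with arbitrary auxiliary variables and time sharing. The gap is exhibited at side distortions close to the source variance. The same non-tightness holds for every dependent pair on finite alphabets under suitably chosen distortion measures, and for dependent doubly symmetric binary sources under Hamming distortion. We also show that, for $0<|\rho|<1$ and at any resolution, a scalar Gaussian Chen–Berger code is sum-rate optimal exactly when it uses no refinement layer or leaves a side decoder without information.

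## I. Introduction

In distributed source coding, correlated sources are compressed by encoders that cannot communicate with each other. The lossless problem was solved by Slepian and Wolf [1]. The standard lossy scheme, due to Berger and Tung [2], quantizes each source separately and bins the results. With Gaussian test channels it is optimal for two Gaussian sources under squared error [3]. It was recently shown to be sum-rate optimal also for weakly correlated doubly symmetric binary sources with equal Hamming distortions [4].

In robust distributed source coding (RDSC), each message must in addition be useful when the other is lost. This problem was studied in the CEO setting by Ishwar *et al.* [5] and by Chen and Berger [6], whose scheme places a Berger–Tung layer on top of two separately decodable descriptions. For identical sources RDSC becomes multiple description coding, which Ozarow [7] solved in the quadratic Gaussian case.

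Elzouki, Dumitrescu and Chen [8] showed that, for identical sources in a high resolution regime, the Chen–Berger scheme with Gaussian codes loses 0.5 bits, and that a lattice scheme does not. They left open whether the loss is due to the Gaussian codes or to the random coding scheme itself. Their comparison needs a correlation coefficient tending to one. Other known improvements on schemes of this type also use special structure: a function to be computed [9], a common component [10], or a nearly common component [11]. The last approach was brought to RDSC by Padakandla [12]. These works leave open the possibility that the Chen–Berger scheme is optimal at weak or moderate correlation.

We show that both forms of suboptimality occur for every Gaussian pair with $0<|\rho|<1$. Our main result is that no $k$-letter extension of the Chen–Berger bound equals the rate-distortion region. It is proved on a nonempty family of operating points with side distortions close to the source variance. A companion result covers all dependent finite-alphabet sources, with distortion measures chosen according to the source. We also determine, at all resolutions, which scalar Gaussian codes are sum-rate optimal.

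The three results share one construction. From a block of samples each encoder extracts a sign. The correlation of the two signs is exponentially small, but it is much larger than what the side descriptions reveal about the second sign. The signs then steer the quantization noise of one further sample, which makes the side descriptions less redundant and changes no distortion. The main technical step is a converse showing that no test channel of fixed dimension can match the resulting gain.

Multiplicative perturbations of auxiliary variables were used by Gohari and Anantharam [13], and Hermite perturbations of Gaussian codes by Abbe and Zheng [14] and Liu [15]. Comparison with a multi-letter extension has been used to disprove the optimality of the Han–Kobayashi and Marton bounds on particular channels [16], [17]. We draw on these ideas.

Section II formulates the problem and Section III recalls the random coding scheme. Section IV fixes notation. The results are stated in Section V and the construction is described in Section VI. Section VII concludes, and the proofs are in the appendices.

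## II. Problem Formulation

The pair $(X_1,X_2)$ generates an i.i.d. process. Encoder $i$ maps a block of $X_i$ to a message of rate $R_i$. Side decoder $i$ reconstructs $X_i$ from message $i$ with expected per-letter distortion $d_{s,i}$. The central decoder reconstructs both sources from both messages with distortions $d_{c,1},d_{c,2}$. Write $\mathbf d=(d_{s,1},d_{s,2},d_{c,1},d_{c,2})$. The region $\mathcal{RD}$ consists of the tuples $(R_1,R_2,\mathbf d)$ that can be met within any $\epsilon>0$ at all large block lengths. It is closed and convex. Logarithms are natural.

The *Gaussian case* means that $X_1,X_2$ are jointly Gaussian with zero means, unit variances and correlation coefficient $\rho\in(0,1)$, and that all distortions are squared errors. Negative $\rho$ is covered by changing the sign of one source.

## III. The Random-coding-based Scheme and Its Extensions

A *$k$-letter test channel* is a collection of auxiliary variables, on arbitrary alphabets, with
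$$W_1\leftrightarrow U_1\leftrightarrow X_1^k\leftrightarrow X_2^k\leftrightarrow U_2\leftrightarrow W_2 .$$
It *supports* $(R_1,R_2,\mathbf d)$ if $X_i^k$ can be estimated from $W_i$ within per-letter distortion $d_{s,i}$ and from $(U_1,U_2)$ within $d_{c,i}$, and
$$kR_i\ge I(X_i^k;W_i)+I(X_i^k;U_i|U_{3-i},W_1,W_2),\qquad i=1,2,\tag{1}$$
$$k(R_1+R_2)\ge \Sigma\triangleq I(X_1^k,X_2^k;U_1,U_2)+I(W_1;W_2).\tag{2}$$
By the Markov chain, $\Sigma$ equals $\sum_iI(X_i^k;W_i)+I(X_1^k,X_2^k;U_1,U_2|W_1,W_2)$, which is the form used in [6], [8]. Let $\mathcal{RD}_k$ be the closed convex hull of all supported tuples. Applying [6, Theorem 1], in the version of [8, Theorem 1], to blocks of $k$ samples gives the following.

**Theorem 1 ([6], [8]).** *$\mathcal{RD}_k\subseteq\mathcal{RD}$ for every $k$.*

Taking $U_i=W_i$ to be the messages of a code shows that $\bigcup_k\mathcal{RD}_k$ is dense in $\mathcal{RD}$. The two bounds in (1) add up to at most $\Sigma$, so the sum-rate $\Sigma/k$ is always supported. If $U_1=W_1$, it is supported with $kR_1=I(X_1^k;W_1)$.

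As in [8], a *Gaussian code* is a one-letter test channel in which $U_i$ is obtained from $X_i$, and $W_i$ from $U_i$, by adding independent Gaussian noise. Let $u_i$ and $w_i$ be the squared correlation coefficients of $X_i$ with $U_i$ and $W_i$, so that $0\le w_i\le u_i<1$. The value zero denotes an absent layer. In the Gaussian case,
$$d_{s,i}=1-w_i,\qquad d_{c,i}=\frac{(1-u_i)(1-\rho^2u_{3-i})}{1-\rho^2u_1u_2},\tag{3}$$
$$\Sigma=\frac12\log\frac{1-\rho^2u_1u_2}{(1-u_1)(1-u_2)}-\frac12\log(1-\rho^2w_1w_2).\tag{4}$$
We call the code *degenerate* if $(w_1,w_2)=(u_1,u_2)$ or $w_1w_2=0$.

## IV. Hermite-related Definitions and Notations

Throughout, $G$ and $G'$ are standard Gaussian vectors independent of everything else, and $\gamma$ is their density. The Euclidean norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. For complex vectors $z\cdot x=\sum_l z_lx_l$. For a multi-index $\nu$ we use the usual $|\nu|$, $\nu!$ and $x^\nu$, and $e_l$ is the $l$th unit multi-index.

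For $s\in[0,1]$ define
$$h_\nu^s(x)=\frac{\mathbb E(x+\mathrm i\sqrt s\,G)^\nu}{\sqrt{\nu!}},\qquad\text{so that}\qquad e^{z\cdot x-s\,z\cdot z/2}=\sum_\nu h_\nu^s(x)\frac{z^\nu}{\sqrt{\nu!}}.$$
The following facts are standard [18]. The polynomials $h_\nu=h_\nu^1$ form an orthonormal basis of $L^2(\gamma)$. The operator $T_tF(x)=\mathbb EF(tx+\sqrt{1-t^2}\,G)$ satisfies $T_th_\nu=t^{|\nu|}h_\nu$. Also $h_\nu^s(\sqrt s\,x)=s^{|\nu|/2}h_\nu(x)$, $\mathbb Eh_\nu^s(x+\sqrt t\,G)=h_\nu^{s-t}(x)$ for $0\le t\le s$, and
$$x_lh_\nu^s=\sqrt{\nu_l+1}\,h^s_{\nu+e_l}+s\sqrt{\nu_l}\,h^s_{\nu-e_l}.\tag{5}$$
For an entire function on $\mathbb C^k$ and $\omega>0$, orthogonality of monomials gives
$$\frac1{\pi^k}\int_{\mathbb C^k}\Big|\sum_\nu c_\nu\frac{z^\nu}{\sqrt{\nu!}}\Big|^2e^{-\omega\|z\|^2}dz=\sum_\nu|c_\nu|^2\omega^{-|\nu|-k}.\tag{6}$$

**Lemma 1.** *Let $s,s'\in[0,1]$ and $0<\epsilon\le1/4$. With $C$ depending only on the dimension $k$,*
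$$h_\nu^{s'}=\sum_{\mu\le\nu}c_\mu h_\mu^s\quad\text{with}\quad\sum_\mu c_\mu^2\le(1+|s-s'|)^{|\nu|},\tag{7}$$
$$|h_\nu^s(z)|\le C\epsilon^{-|\nu|/2}e^{\epsilon\|z\|^2},\qquad z\in\mathbb C^k.\tag{8}$$

Finally, if $a$ is a conditional mean of a standard Gaussian vector, Jensen's inequality gives $\mathbb E\Phi(a)\le\mathbb E\Phi(G)$ for every convex $\Phi$. We use this without comment to bound moments and exponential moments.

## V. Main Results

Consider a Gaussian code with $u_1=w_1$. Let $\mathbf d$ be given by (3), and let $R_1^0=\frac12\log(1/d_{s,1})$ and $R_2^0=\Sigma-R_1^0$. If encoder 1 is granted an extra rate $\delta$, the rate that encoder 2 can save is
$$\Delta(\delta)=R_2^0-\min\{R_2:(R_1^0+\delta,R_2,\mathbf d)\in\mathcal{RD}\}.$$
Define $\Delta_k(\delta)$ in the same way with $\mathcal{RD}_k$ in place of $\mathcal{RD}$.

**Theorem 2.** *In the Gaussian case, for every $\rho\in(0,1)$ there is $\epsilon_0\in(0,1/2)$ with the following property. If*
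$$0<w_1=u_1<\epsilon_0,\qquad 0<w_2<\epsilon_0,\qquad 1-\epsilon_0<u_2<1,$$
*then there are exponents $1/2<\beta<\beta'<1$, independent of $k$, and finite constants $C_k$ such that*
$$\Delta(\delta)\ge\delta^{\beta}\quad\text{for all sufficiently small }\delta>0,\tag{9}$$
$$\Delta_k(\delta)\le C_k\,\delta^{\beta'}\quad\text{for all }k\ge1\text{ and }0<\delta\le1.\tag{10}$$
*In particular, $\mathcal{RD}_k\ne\mathcal{RD}$ for every $k$ and every $\rho\in(0,1)$.*

Thus every fixed $k$ obtains a vanishing fraction of the possible saving as $\delta\to0$. The test channels that attain (9) have $O(\log^2(1/\delta))$ letters.

**Remark 1.** Theorem 2 concerns the whole region, and makes no claim about the minimum sum-rate. The proof gives a very small $\epsilon_0$, which we have not optimized. The theorem does not exclude a single-letter characterization of a different form.

The phenomenon is not special to Gaussian sources.

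**Theorem 3.** *Let $X_1,X_2$ be dependent random variables on finite alphabets, and let the central decoder use Hamming distortion. There are finite reconstruction alphabets and distortion measures for the side decoders such that $\mathcal{RD}_k\ne\mathcal{RD}$ for every $k$. For a dependent doubly symmetric binary source, these measures can be taken to be Hamming.*

Dependence is necessary, since for independent sources the problem splits into two point-to-point problems. The next result concerns the restriction to Gaussian codes and holds at all resolutions.

**Theorem 4.** *In the Gaussian case, for every $\rho\in(0,1)$, a Gaussian code attains the minimum sum-rate of $\mathcal{RD}$ at its distortions (3) if and only if it is degenerate.*

Time sharing does not remove the loss. For $\mathbf d=(d_s,d_s,d_c,d_c)$, let $R(d_s,d_c)$ be the minimum sum-rate of $\mathcal{RD}$, and let $R_G(d_s,d_c)$ be the infimum of the sum-rates obtained by time sharing among Gaussian codes.

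**Corollary 1.** *In the Gaussian case, fix $\rho\in(0,1)$ and $d_s\in(0,1/2)$. Then $R(d_s,d_c)<R_G(d_s,d_c)$ for all sufficiently small $d_c>0$.*

## VI. Detailed Operation of the Proposed Scheme

### A. Preliminaries

For Gaussian sources the signs are produced by the following function. It is bounded, yet it responds to noise almost like a Hermite polynomial of degree $j$.

**Lemma 2.** *For every $j\ge1$ there is $\phi:\mathbb R^{2j^2}\to\{-1,1\}$ with $\mathbb E\phi(G)=0$ and*
$$t^j/\pi\le\mathbb E[\phi(G)\,T_t\phi(G)]\le t^j,\qquad 0\le t\le1.$$

### B. Operation

Start from a one-letter test channel with finite $I(X_i;U_i)$, sum-rate $\Sigma$ and fixed decoders. Replacing $U_1$ by $(U_1,W_1)$, assume that $W_1$ is a function of $U_1$. Let
$$\ell=\log\frac{dP_{W_1W_2}}{d(P_{W_1}\times P_{W_2})}.$$
Choose functions $f(X_1,U_1)$ and $g(U_2,W_2)$ with values in $[-1,1]$ such that $\mathbb E[f|X_1]=0$ and $\mathbb E[g|U_2]=0$. Choose also $\epsilon\in[-1,1]$. The new test channel acts on samples $0,1,\dots,N$.

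**Encoders.** Samples $1,\dots,N$ pass independently through the original test channel. From these samples, encoder 1 computes $S_1=S_1(X_1^N)$ and encoder 2 computes $S_2=S_2(U_2^N,W_2^N)$. Both variables have mean zero and take values in $[-1,1]$.

On sample $0$, encoder 1 draws $U_1$ from $(1+\epsilon S_1f)P_{U_1|X_1}$. Encoder 2 draws $U_2$ from $P_{U_2|X_2}$ and then $W_2$ from $(1+S_2g)P_{W_2|U_2}$. These are probability kernels, and the resulting blocks form an $(N+1)$-letter test channel.

**Decoders.** The original decoders are applied to each sample.

The performance is governed by three numbers, all computed under the original test channel:
$$\Gamma=\mathbb E[fg\ell],\qquad\sigma=\mathbb E[S_1S_2],\qquad\lambda=\big\|\mathbb E[S_2|W_1^N,W_2^N]\big\|_2^2.$$

**Proposition 1.** *The new test channel has the same four distortions as the original one. The mutual information between its $X_1$-block and its $U_1$-block is at most $(N+1)I(X_1;U_1)+\epsilon^2$. Its value $\Sigma'$ in (2) satisfies*
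$$\Sigma'\le(N+1)\Sigma+\epsilon\sigma\Gamma+9\epsilon^2+2\lambda.\tag{11}$$

Hence the sum-rate can be reduced whenever $\Gamma\neq0$ and $\lambda/\sigma^2$ can be made arbitrarily small.

### C. Application to Gaussian Codes

Take a Gaussian code with $w_1>0$ and $0<w_2<u_2$, and scale its auxiliary variables to unit variance. Put $r=\sqrt{w_1}$ and $c=\rho\sqrt{w_1w_2}=\mathbb E[W_1W_2]$. The noises
$$Z_1=W_1-rX_1,\qquad Z_2=W_2-\sqrt{w_2/u_2}\,U_2$$
are nonzero, and $Z_1$, $Z_2$ and $(X_1,U_2)$ are mutually independent. Let $f=\operatorname{sign}Z_1$ and $g=\operatorname{sign}Z_2$. Since $\ell$ equals $cW_1W_2/(1-c^2)$ plus a function of $W_1$ and a function of $W_2$,
$$\Gamma=\frac{c}{1-c^2}\,\mathbb E|Z_1|\,\mathbb E|Z_2|>0.$$

Let $V$ be $U_2-tW_2$ scaled to unit variance, where
$$t=\sqrt{\frac{w_2}{u_2}}\;\frac{1-\rho^2w_1u_2}{1-c^2}.$$
This choice makes $V$ orthogonal to $W_2-cW_1$, so $V$ is independent of $W_2$ given $W_1$. Moreover,
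$$\mathbb E[(U_2-tW_2)X_1]=\frac{\rho(u_2-w_2)}{\sqrt{u_2}\,(1-c^2)}>0.$$
Therefore $\alpha\triangleq\mathbb E[VX_1]\in(0,\rho]$, while $\mathbb E[VW_1]=\alpha r$. Note that $\alpha\to\rho$ as $w_2\to0$ and $u_2\to1$, uniformly in $w_1$.

Take $N=2j^2$, $S_1=\phi(X_1^N)$ and $S_2=\phi(V^N)$. Then $\mathbb E[S_2|W_1^N,W_2^N]=T_{\alpha r}\phi(W_1^N)$, and Lemma 2 gives
$$\sigma\ge\alpha^j/\pi,\qquad\lambda\le(\alpha r)^{2j}.\tag{12}$$

## VII. Conclusion

The suboptimality of the Chen–Berger scheme does not depend on a nearly common component. Under squared error it occurs for every Gaussian pair with $0<|\rho|<1$ and survives every finite-letter extension. With suitable distortion measures the same holds for every dependent finite-alphabet pair. The gain comes from correlation that the encoders share and that the side descriptions largely fail to reveal. It remains open whether the Gaussian minimum sum-rate is attained by some $\mathcal{RD}_k$, and what the exact order of $\Delta(\delta)$ is.

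## Appendix A: Proof of Proposition 1

Let $P^0$ be the law of $N+1$ independent copies of the original variables. The new law $P$ has density $(1+\epsilon S_1f)(1+S_2g)$ with respect to $P^0$, where $f$ and $g$ are evaluated at sample $0$.

The law of samples $1,\dots,N$ is unchanged. Integrating out $W_2$ at sample $0$ removes the second factor. Since $\mathbb ES_1=0$, the law of $(X_1,X_2,U_1,U_2)$ at sample $0$ is unchanged. Integrating out $U_1$ instead shows that the law of $(X_2,W_2)$ at sample $0$ is unchanged. Hence all four distortions are unchanged.

For any pair $(A,B)$ with information density $\imath^0$ under $P^0$,
$$I_P(A;B)\le D(P_{AB}\|P_A^0\times P_B^0)\le\chi^2(P_{AB}\|P^0_{AB})+\mathbb E_P[\imath^0].\tag{13}$$
In each application below, $\imath^0$ is a sum of one-letter terms.

Apply (13) to the blocks of $(X_1;U_1)$ and of $(X_1,X_2;U_1,U_2)$. The $\chi^2$ term is at most $\epsilon^2$ and the one-letter laws are unchanged. So each of these mutual informations grows by at most $\epsilon^2$.

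Now apply (13) to the blocks of $(W_1;W_2)$. Since $\mathbb ES_1=\mathbb ES_2=0$,
$$\mathbb E_P[\imath^0]=(N+1)I(W_1;W_2)+\epsilon\sigma\Gamma.$$
The $\chi^2$ term is the squared norm of the $P^0$-conditional mean of $\epsilon S_1f(1+S_2g)+S_2g$ given the two blocks. This norm is at most $2|\epsilon|+\sqrt\lambda$, so its square is at most $8\epsilon^2+2\lambda$. Adding the bounds gives (11). ∎

## Appendix B: Proofs of the Results in Section V

The converse part of Theorem 2 rests on the following inequality, which is proved in Appendix C.

In the Gaussian case let $X=X_1^k$, $Y=X_2^k$ and $A\leftrightarrow X\leftrightarrow Y\leftrightarrow B$. Put $a=\mathbb E[X|A]$ and $b=\mathbb E[Y|B]$. Given $r,\kappa\in(0,1)$, put $d=1-r^2$, $c=\rho r\sqrt\kappa$, and
$$\xi=I(X;A)+\frac k2\log d-\frac{\mathbb E\|a\|^2-kr^2}{2d},$$
$$L=-\frac k2\log(1-c^2)+\frac{\rho^2\big[\kappa(\mathbb E\|a\|^2-kr^2)+r^2(\mathbb E\|b\|^2-k\kappa)\big]}{2(1-c^2)}.$$
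Expanding the divergence shows that $\xi=D(P_{AX}\|\bar P_{AX})\ge0$, where under $\bar P$ the variable $A$ keeps its law and $X=a+\sqrt d\,G$.

**Proposition 2.** *There are $\rho_*\in(0,\rho)$ and $\epsilon_1>0$, depending only on $\rho$, such that for all $r,\kappa\in(0,\epsilon_1)$ and all $k$,*
$$I(A;B)\ge L-C\xi^{\beta'},\qquad\beta'=\frac12+\frac{\log\rho_*}{4\log r}<1,\tag{14}$$
*where $C$ depends only on $\rho,r,\kappa,k$.*

*Proof of Theorem 2.* Put $r=\sqrt{w_1}$ and $\kappa=w_2$. Choose $\epsilon_0$ so small that Proposition 2 applies and the number $\alpha$ of Section VI-C exceeds $\rho_*$.

To prove (9), use Proposition 1 with $\epsilon=-\sqrt\delta$ and the smallest $j\ge1$ for which $(\alpha r^2)^j\le\Gamma\sqrt\delta/(4\pi)$. The new first rate is at most $R_1^0+\delta$. It is at least $R_1^0$ by the Gaussian rate-distortion bound. Thus (11) and (12) give
$$\Delta(\delta)\ge\frac{\Gamma\sqrt\delta\,\alpha^j/(2\pi)-9\delta}{2j^2+1}.$$
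Here $j=O(\log(1/\delta))$, and $\sqrt\delta\,\alpha^j$ is of order $\delta^{\beta_0}$, where
$$\frac12<\beta_0=\frac12+\frac{\log\alpha}{2\log(\alpha r^2)}<\frac12+\frac{\log\alpha}{4\log r}<\beta'.$$
So (9) holds for any $\beta\in(\beta_0,\beta')$.

To prove (10), let a $k$-letter test channel support $(R_1,R_2,\mathbf D)$, and take $A=W_1$, $B=W_2$. Estimating $X-a$ linearly from $Y-\rho a$ shows that the per-letter mean squared error of $X$ given $(A,Y)$ is at most $D_{s,1}(1-\rho^2)/(1-\rho^2+\rho^2D_{s,1})$. Therefore
$$I(X,Y;U_1,U_2)\ge I(Y;U_1,U_2)+I(X;A|Y)\ge\frac k2\log\frac{1-\rho^2+\rho^2D_{s,1}}{D_{s,1}D_{c,2}}.$$
We also have $\mathbb E\|a\|^2\ge k(1-D_{s,1})$, $\mathbb E\|b\|^2\ge k(1-D_{s,2})$ and $I(X;A)\le kR_1$. By (2) and (14), with a new constant $C$,
$$\begin{aligned}R_1+R_2\ge{}&\frac12\log\frac{1-\rho^2+\rho^2D_{s,1}}{(1-c^2)D_{s,1}D_{c,2}}+\frac{\rho^2[\kappa(d_{s,1}-D_{s,1})+r^2(d_{s,2}-D_{s,2})]}{2(1-c^2)}\\&-C\Big(R_1-R_1^0+\frac{D_{s,1}-d_{s,1}}{2d_{s,1}}\Big)^{\beta'}.\end{aligned}$$
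The last bracket is nonnegative. The right side is convex and continuous on the convex set where it is defined, so the inequality extends to $\mathcal{RD}_k$. At $\mathbf D=\mathbf d$, the first term equals $R_1^0+R_2^0$ by (3) and (4), and the second vanishes. Hence $\Delta_k(\delta)\le\delta+C\delta^{\beta'}$, which gives (10). ∎

*Proof of Theorem 3.* Discard source letters of probability zero. By dependence, there is a zero-mean function $v(X_2)\in[-1,1]$ such that $\varphi(X_1)=\mathbb E[v|X_1]$ is not identically zero. For $t\in(0,1)$, generate $W_1\in\mathcal X_1$ and $W_2\in\{-1,1\}$ by the positive channels
$$p_0(w|x)=\frac{1-t}{|\mathcal X_1|}+t\,1\{w=x\},\qquad q_0(w|y)=\frac{1+twv(y)}2.$$
The matrix $p_0$ is invertible and $W_2$ depends on $X_1$, so $W_1$ and $W_2$ are dependent. Fix $t$ so small that
$$\|\mathbb E[v|W_1,W_2]\|_2<\mathbb E[\varphi v]=\|\varphi\|_2^2.\tag{15}$$
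Let $\ell_0$ be the information density of $(W_1,W_2)$ under these channels. Define the side distortion measures
$$d_1(x,w)=C_0-\log\frac{p_0(w|x)}{P_{W_1}(w)},\qquad d_2(y,w)=C_0-\mathbb E[\ell_0(W_1,w)|X_2=y],$$
where $C_0$ makes them nonnegative. For a doubly symmetric source on $\{-1,1\}$ take $v(y)=y$. Both measures are then increasing affine functions of Hamming distortion.

Fix $k$ and write $X=X_1^k$, $Y=X_2^k$. For channels $p$ from $X$ to $W_1\in\mathcal X_1^k$ and $q$ from $Y$ to $W_2\in\{-1,1\}^k$, and for $\mu\ge1$, set
$$\Omega_k=\mu\,\Omega_k'+H(Y|W_1)+\Omega_k'',$$
$$\Omega_k'=I(X;W_1)+\mathbb E\sum d_1,\qquad\Omega_k''=I(W_1;W_2)+\mathbb E\sum d_2,$$
where the sums run over the $k$ letters.

For any test channel, $\Sigma\ge H(Y)-H(Y|U_1,U_2)+I(X;W_1|Y)+I(W_1;W_2)$. Replacing each $W_i$ by the side reconstruction can only decrease this bound and $I(X;W_1)$. By Fano's inequality, $H(Y|U_1,U_2)$ is at most a continuous concave function of $d_{c,2}$ that vanishes at zero. Hence every point of $\mathcal{RD}_k$ with $d_{c,2}=0$ satisfies
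$$\mu(R_1+d_{s,1})+R_2+d_{s,2}\ge\frac1k\min\Omega_k.\tag{16}$$

We claim that $\min\Omega_k=k\min\Omega_1$ for large $\mu$. By the definition of $d_2$, the function $\Omega_k$ depends on $q$ only through $\pi=P_{W_2|X}$, which ranges over a polytope. Let $\pi_0$ correspond to $q_0$.

The quantity $\Omega_k'-kC_0$ is the conditional divergence of $P_{X|W_1}$ from its value under $p_0^{\otimes k}$. At $p=p_0^{\otimes k}$, the quantity $\Omega_k''-kC_0$ is the conditional divergence of $P_{W_1|W_2}$ from its value under $\pi_0^{\otimes k}$. In both cases the reference posteriors are linearly independent, so the fixed marginal determines their weights. Since $p_0$ is invertible, the unique minimizers are $p_0^{\otimes k}$ and $\pi_0^{\otimes k}$. By compactness, all minimizers of $\Omega_k$ tend to this pair as $\mu\to\infty$.

For a positive joint distribution $P(x,w)$, the second derivative of the mutual information in a direction $\dot P$ preserving the first marginal is
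$$\sum_{x,w}\frac{\dot P(x,w)^2}{P(x,w)}-\sum_w\frac{\dot P(w)^2}{P(w)}.$$
By Cauchy–Schwarz this is nonnegative, and it vanishes only if $\dot P(x,w)=\chi(w)P(x,w)$ for some $\chi$. Linear independence of the posteriors then forces $\chi=0$. Thus the Hessians of $\Omega_k'$ in $p$ and of $\Omega_k''$ in $\pi$ are positive definite at $(p_0^{\otimes k},\pi_0^{\otimes k})$. All second derivatives of $H(Y|W_1)+\Omega''_k$ are bounded nearby. So $\Omega_k$ is convex on a fixed neighborhood of this point for all large $\mu$.

Let $(p_\mu,\pi_\mu)$ minimize $\Omega_1$. Since $q_0$ is positive and $q\mapsto\pi$ is linear, $\pi_\mu$ is induced by some $q_\mu\to q_0$. For large $\mu$ the pair $(p_\mu,q_\mu)$ is interior, hence stationary. At its $k$-fold product, each partial derivative of $\Omega_k$, divided by the probability of the channel input, is a sum of the corresponding one-letter expressions plus a constant. The product is therefore stationary. For large $\mu$ it lies in the neighborhood of convexity together with all minimizers, which proves the claim.

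Fix such a $\mu$, large enough that (15) holds for $(p_\mu,q_\mu)$ and that $W_1,W_2$ remain dependent. Apply Proposition 1 with $U_1=W_1$, $U_2=X_2$ and
$$S_1=\prod_{l=1}^N\varphi(X_{1,l}),\qquad S_2=\prod_{l=1}^Nv(X_{2,l}).$$
By (15), $\lambda/\sigma^2\to0$ as $N\to\infty$. For a small $t'>0$ take
$$f(x,w)=t'\,\frac{1\{w=w'\}-1\{w=w''\}}{p_\mu(w|x)},\qquad g(y,w)=\frac{t'w}{q_\mu(w|y)}.$$
Then $\Gamma=t'^2[\ell(w',1)-\ell(w',-1)-\ell(w'',1)+\ell(w'',-1)]$. By dependence this is nonzero for suitable $w',w''$.

The new test channel gives a point of $\mathcal{RD}$ with $d_{c,2}=0$ at which the left side of (16) is at most
$$\min\Omega_1+\frac{\epsilon\sigma\Gamma+(\mu+8)\epsilon^2+2\lambda}{N+1}.$$
With $\epsilon=-\sigma\Gamma/(2\mu+16)$ and $N$ large, the fraction is negative. By (16) and the claim, this point is not in $\mathcal{RD}_k$. ∎

*Proof of Theorem 4.* For a nondegenerate code we may assume by symmetry that $w_1>0$ and $0<w_2<u_2$. By (12), $\lambda/\sigma^2\le\pi^2r^{2j}\to0$. With $\epsilon=-\sigma\Gamma/18$ and $j$ large, (11) gives a strictly smaller sum-rate at the same distortions.

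If $(w_1,w_2)=(u_1,u_2)$, then $\Sigma=\frac12\log\frac1{d_{s,1}d_{s,2}}$, which is the point-to-point lower bound. For the remaining case, the sum-rate converse of [3, Theorem 1] is equivalent to the statement that every achievable tuple satisfies
$$d_{c,1}d_{c,2}\ge(1-\rho^2)e^{-2(R_1+R_2)}+\rho^2e^{-4(R_1+R_2)}.\tag{17}$$
When $w_1w_2=0$, substituting (3) and (4) gives equality in (17). ∎

*Proof of Corollary 1.* By Carathéodory's theorem it suffices to time-share six codes. Along a minimizing subsequence their weights and parameters converge. A code with $u_i\to1$ has unbounded rate, so its weight vanishes and it can be dropped. Hence $R_G$ is attained. By Theorem 4, it is enough to show that an optimal mixture cannot consist of degenerate codes only.

Choose $u$ so that $u_1=u_2=u$ gives central distortions $d_c$, and let $R_{BT}$ be the corresponding first term of (4). Setting all $w_i$ to zero and applying (17) shows that this first term averages to at least $R_{BT}$ in any feasible mixture.

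Put $J(t)=-\frac12\log(1-\rho^2t)$. Codes with $w_1w_2=0$ have $d_{s,1}+d_{s,2}\ge1$, so their total weight is at most $2d_s$. By (3), every code has $1-u_i\le d_{c,i}/(1-\rho^2)$. Codes with $(w_1,w_2)=(u_1,u_2)$ therefore have $J(w_1w_2)\ge J(1)-O(d_{c,1}+d_{c,2})$. So a feasible mixture of degenerate codes has sum-rate at least
$$R_{BT}+(1-2d_s)J(1)-O(d_c).$$
On the other hand, take $u_1=u_2=w_1=u$ and $w_2=2-2d_s-u$, and time-share this code equally with its mirror image. For small $d_c$ this is feasible, with sum-rate $R_{BT}+J(1-2d_s)+O(d_c)$. Strict convexity gives $J(1-2d_s)<(1-2d_s)J(1)$. ∎

## Appendix C: Proof of Proposition 2

Since $\rho/\sqrt{2-\rho^2}<\rho$, we can choose $\tau\in(\rho,1)$, $\rho_1$ and $\theta\in(0,1)$ with
$$\frac{\tau}{\sqrt{2-\tau^2}}<\rho_1<\rho_*\triangleq\rho_1^\theta<\rho.$$
Put $\tau_0=(\rho+\tau)/2$. Below, $r$ and $\kappa$ are assumed small, with thresholds that depend only on $\rho$. The constant $K$ depends only on $\rho$, whereas $C$ may depend on $\rho,r,\kappa,k$. Both may change from line to line.

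We only use that $D(P_{AX}\|\bar P_{AX})\le\xi$, so we may assume $\xi>0$. Since $L$ is bounded, we may also assume that $\xi$ is small.

We need two lemmas, proved in Appendix D. The first says that, after truncation, $a$ acts on entire functions almost as $rG$ does.

**Lemma 3.** *There are an absolute constant $\eta>0$ and an event $\mathcal E$ determined by $A$, with $\mathbb P[\mathcal E]\le C\xi^{1/2+2\eta}$, such that $\tilde a=a1_{\mathcal E^c}$ satisfies*
$$|\mathbb Eh_\nu^{r^2}(\tilde a)|\le C\sqrt\xi\,(1+r)^{2|\nu|},\qquad\nu\ne0,\tag{18}$$
*and, for every entire function $\Phi$ on $\mathbb C^k$,*
$$|\mathbb E\Phi(\tilde a)-\mathbb E\Phi(rG)|\le C\sqrt\xi\,\sup_z|\Phi(z)|e^{-\tau\|z\|^2/2}\tag{19}$$
*whenever the supremum is finite.*

The second lemma is the source of the separation. In fixed dimension it yields the decay rate $\rho_1<\rho$, whereas the functions of Lemma 2 decay at rate $\rho$ under $T_\rho$.

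**Lemma 4.** *Let $\mathcal L$ be a signed measure on $\mathbb R^k$ with $\int e^{x\cdot y}|\mathcal L|(dy)\le C(1+\|x\|)e^{\|x\|^2/2}$ for all real $x$. Then for $s\in[0,1]$ and all integers $j\ge0$,*
$$\sum_\nu\tau^{2|\nu|}\mathcal L(h_\nu^s)^2\le C\Big(\rho_1^{2j}+4^j\max_{|\nu|<j}\mathcal L(h_\nu^s)^2\Big),$$
*where an empty maximum is zero.*

**Part 1: a variational bound.** Let $F_1(X)=\mathbb E[a|X]-r^2X$ and $F_2(Y)=\mathbb E[b|Y]-\kappa Y$. Define
$$\mathcal L_0(\Phi)=\mathbb E\Phi(b)-\mathbb E\Phi(\sqrt\kappa\,G),\qquad\mathcal L_l(\Phi)=\mathbb E[(b_l-\kappa Y_l)\Phi(Y)],\quad1\le l\le k,$$
$$\mathcal N^2=\sum_\nu\tau^{2|\nu|}\Big(\mathcal L_0(h_\nu^\kappa)^2+\sum_{l=1}^k\mathcal L_l(h_\nu)^2\Big).$$
Note that $\|T_\tau F_2\|_2\le\mathcal N$. All these functionals satisfy the hypothesis of Lemma 4. For $\mathcal L_0$ this is Jensen's inequality. For $\mathcal L_l$ it follows from Hölder's inequality with $p=2+\|x\|^2$ and $\|b_l-\kappa Y_l\|_p\le C\sqrt p$. Taking $j=0$ gives $\mathcal N\le C$.

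We first show that
$$\|T_tF_1\|_2\le\frac{\sqrt{2\xi}}{1-t^2},\qquad0<t<1.\tag{20}$$
Let $X'=tX+\sqrt{1-t^2}\,G'$. Under $\bar P$, the law of $X$ given $(A,X')$ is Gaussian, with covariance at most the identity and mean
$$m=\frac{(1-t^2)a+t\,d\,X'}{1-t^2r^2}.$$
The divergence of any law from such a Gaussian law is at least half the squared distance between the means. The chain rule therefore gives $\|\mathbb E[X|A,X']-m\|_2^2\le2\xi$. The conditional mean of this difference given $X'$ is $-\frac{1-t^2}{1-t^2r^2}T_tF_1(X')$, which proves (20).

Mehler's formula [18] states that
$$M(x,y)\triangleq(1-c^2)^{-k/2}\exp\frac{2\rho\,x\cdot y-\rho^2\kappa\,x\cdot x-\rho^2r^2\,y\cdot y}{2(1-c^2)}=\sum_\nu\rho^{|\nu|}h_\nu^{r^2}(x)h_\nu^\kappa(y).$$
Let $Q$ be the measure with density $M(\tilde a,b)$ with respect to $P_A\times P_B$. Let $|Q|$ be its mass, and let $\mathsf H^2=\int(\sqrt{dP_{AB}}-\sqrt{dQ})^2$. The inequality $x\log x-x+1\ge(\sqrt x-1)^2$ gives
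$$I(A;B)\ge\mathbb E\log M(\tilde a,b)-(|Q|-1)+\mathsf H^2.\tag{21}$$

By the Markov chain, $\mathbb E[a\cdot b]=\mathbb E[(r^2X+F_1)\cdot(\kappa Y+F_2)]$. Also $\mathbb E[X\cdot F_1]=\mathbb E\|a\|^2-kr^2$ and $\mathbb E[Y\cdot F_2]=\mathbb E\|b\|^2-k\kappa$. Substitution yields
$$\mathbb E\log M(a,b)=L+\frac{\rho}{1-c^2}\,\mathbb E[F_1(X)\cdot F_2(Y)].$$
By (20), the last expectation is at most $\|T_{\rho/\tau}F_1\|_2\|T_\tau F_2\|_2\le C\sqrt\xi\,\mathcal N$ in absolute value. Replacing $a$ by $\tilde a$ changes $\mathbb E\log M$ by at most $C\,\mathbb E[(\|a\|^2+\|b\|^2)1_{\mathcal E}]$. By Hölder's inequality this is at most $C\xi^{1/2+\eta}$.

Both $\mathbb E|h_\nu^{r^2}(\tilde a)|$ and $\mathbb E|h_\nu^\kappa(b)|$ are at most $\mathbb E\|G+\mathrm iG'\|^{|\nu|}/\sqrt{|\nu|!}$, which grows polynomially in $|\nu|$. So Mehler's series can be integrated term by term. Using (18), Cauchy–Schwarz and $\rho(1+r)^2<\tau$, we get
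$$\big||Q|-1\big|=\Big|\sum_{\nu\ne0}\rho^{|\nu|}\,\mathbb E[h_\nu^{r^2}(\tilde a)]\,\mathcal L_0(h_\nu^\kappa)\Big|\le C\sqrt\xi\,\mathcal N.$$
Hence (21) becomes
$$I(A;B)\ge L+\mathsf H^2-C\sqrt\xi\,\mathcal N-C\xi^{1/2+\eta}.\tag{22}$$
If $I(A;B)\ge L$ there is nothing to prove. Otherwise (22) and $\mathcal N\le C$ imply
$$\mathsf H\le C\xi^{1/4}.\tag{23}$$

**Part 2: the low moments of $Y$ given $B$ are nearly Gaussian.** Let
$$j=\Big\lfloor\frac{\theta\log\xi}{4\log r}\Big\rfloor,\qquad E_\nu=\mathbb E[h_\nu(Y)|B]-h_\nu^\kappa(b).$$
Then $r^j\ge\xi^{\theta/4}$. Fix $\nu$ with $n=|\nu|\le j$. Write $h=h_\nu^{r^2}$ and $\psi=\operatorname{sign}E_\nu$. We compare the integrals of $F=h(\tilde a)\psi$ under $P_{AB}$ and under $Q$.

Put $\psi_Y(y)=\mathbb E[\psi|Y=y]$ and
$$\Theta(x)=\mathbb E\,\psi_Y\big(\rho x+\sqrt{1-\rho^2r^2}\,G\big).$$
As a Gaussian convolution of a function bounded by one, $\Theta$ extends to an entire function. For small $r$ and $\kappa$,
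$$|\Theta(z)|\le\exp\frac{\rho^2\|z\|^2}{2(1-\rho^2r^2)}\le e^{\tau_0\|z\|^2/2},\qquad|M(z,b)|\le Ce^{\tau_0(\|z\|^2+\|b\|^2)/2}.$$
Use (8) with $\epsilon=(\tau-\tau_0)/4$, and note that $\mathbb Ee^{\tau_0\|b\|^2/2}\le C$. Then (19) applies to $h^2$, $h\Theta$, $hM(\cdot,b)$ and $h^2M(\cdot,b)$, with an error at most $CK^j\sqrt\xi$ after averaging over $b$. The corresponding Gaussian expectations are
$$\mathbb Eh(rG)^2=r^{2n},\qquad\mathbb E[h(rG)\Theta(rG)]=(\rho r^2)^n\,\mathbb E[\psi h_\nu(Y)],$$
and, for fixed $b$,
$$\mathbb E[h(rG)M(rG,b)]=(\rho r^2)^nh_\nu^\kappa(b),$$
$$\mathbb E[h(rG)^2M(rG,b)]=r^{2n}\,\mathbb Eh_\nu\big(\rho rb+\sqrt{1-c^2}\,G\big)^2.$$
By (8), the last expression averages over $b$ to at most $CK^jr^{2n}$. Consequently,
$$\int F^2\,d(P_{AB}+Q)\le CK^j(r^{2n}+\sqrt\xi),\tag{24}$$
$$\Big|\int F\,dQ-(\rho r^2)^n\,\mathbb E[\psi h_\nu^\kappa(b)]\Big|\le CK^j\sqrt\xi.\tag{25}$$

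For finite measures, Cauchy–Schwarz gives
$$\Big|\int F\,d(P-P')\Big|^2\le2\int(\sqrt{dP}-\sqrt{dP'})^2\int F^2\,d(P+P').\tag{26}$$
For probability measures the first integral on the right is at most $D(P\|P')$.

Now $\int F\,dP_{AB}=\mathbb E\big[h(\tilde a)\,\mathbb E[\psi|X]\big]$. Replacing $P_{AX}$ by $\bar P_{AX}$ turns this into $\mathbb E[h(\tilde a)\Theta(a)]$, with an error at most $CK^j\sqrt\xi$ by (26). Replacing $\Theta(a)$ by $\Theta(\tilde a)$ costs at most $2|h(0)|\,\mathbb P[\mathcal E]$. Applying (19) to $h\Theta$, we obtain
$$\Big|\int F\,dP_{AB}-(\rho r^2)^n\,\mathbb E[\psi h_\nu(Y)]\Big|\le CK^j\sqrt\xi.\tag{27}$$

Apply (26) to $P_{AB}$ and $Q$, and use (23)–(25) and (27). This gives
$$(\rho r^2)^n\|E_\nu\|_1\le CK^j\big(\xi^{1/4}r^n+\sqrt\xi\big).$$
Since $r^n\ge\xi^{\theta/4}$, it follows that $\|E_\nu\|_1\le CK^j\xi^{(1-\theta)/4}$. By (8), $\|E_\nu\|_4\le CK^j$. Interpolating,
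$$\|E_\nu\|_2\le\|E_\nu\|_1^{1/3}\|E_\nu\|_4^{2/3}\le CK^j\xi^{(1-\theta)/12},\qquad|\nu|\le j.\tag{28}$$

**Part 3: conclusion.** The definitions give
$$\mathcal L_0(h_\nu^\kappa)=-\mathbb EE_\nu,\qquad\mathcal L_l(h_\nu)=\mathbb E[b_lE_\nu]+\mathcal L_0(x_lh_\nu^\kappa).$$
By (5) and (28), both are at most $CK^j\xi^{(1-\theta)/12}$ in absolute value when $|\nu|<j$. Lemma 4 yields
$$\mathcal N\le C\big(\rho_1^j+K^j\xi^{(1-\theta)/12}\big).$$
By the choice of $j$, we have $\rho_1^j\le C\xi^{\beta'-1/2}$ and $K^j\le\xi^{-\log K/(4\log(1/r))}$. Both exponents tend to zero as $r\to0$. Since $K$ and $\theta$ depend only on $\rho$, for small $r$ we get
$$\mathcal N\le C\xi^{\beta'-1/2},\qquad\beta'-\tfrac12<\min\{\eta,\tfrac12\}.$$
Substituting in (22) proves (14). ∎

## Appendix D: Proofs of Lemmas

*Proof of Lemma 1.* In one dimension, the generating function shows that $h_n^{s'}$ is a combination of the $h^s_{n-2m}$, with squared coefficients
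$$\binom n{2m}\binom{2m}m4^{-m}(s-s')^{2m}\le\binom n{2m}|s-s'|^{2m}.$$
Summing over $m$ and multiplying over the coordinates gives (7).

For (8), put $n=|\nu|$. The multinomial theorem gives
$$\frac{|\zeta^\nu|}{\sqrt{\nu!}}\le\frac{\|\zeta\|^n}{\sqrt{n!}}\le\epsilon^{-n/2}e^{\epsilon\|\zeta\|^2/2},\qquad\zeta\in\mathbb C^k.\tag{29}$$
Take $\zeta=z+\mathrm i\sqrt s\,G$, use $\|\zeta\|^2\le2\|z\|^2+2\|G\|^2$, and average. ∎

*Proof of Lemma 2.* Split the coordinates into $j$ groups $x^{(1)},\dots,x^{(j)}$ of size $2j$. Let $\Pi$ be a $j$-linear form in these groups with independent standard Gaussian coefficients. For fixed $x$, the value $\Pi(x)$ is Gaussian with variance $\prod_l\|x^{(l)}\|^2$.

The Gaussian Poincaré inequality gives $(\mathbb E\|G^{(l)}\|)^2\ge2j-1$. Averaged over the coefficients, $\|\Pi\|_2^2$ equals $(2j)^j$, while $\|\Pi\|_1^2$ is at least
$$\frac2\pi(2j-1)^j\ge\frac1\pi(2j)^j.$$
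So some nonzero $\Pi$ has $\|\Pi\|_1^2\ge\|\Pi\|_2^2/\pi$. Let $\phi=\operatorname{sign}\Pi$, defined arbitrarily on the null set where $\Pi=0$.

The function $\phi$ is odd in each group, so it has no Hermite component of degree below $j$. The form $\Pi$ is a combination of Hermite polynomials of degree $j$. The degree-$j$ component of $\phi$ therefore has squared norm at least $(\mathbb E[\phi\Pi])^2/\|\Pi\|_2^2\ge1/\pi$. Since $\|\phi\|_2=1$, both bounds follow. ∎

*Proof of Lemma 3.* Let $\Lambda=\log(1/\xi)$, $n_1=\Lambda/7$ and $n_0=2\lfloor10^{-6}\Lambda\rfloor$. For small $\xi$ we have $n_0\ge10^{-6}\Lambda$. For $r$ below an absolute constant we then have $r\le1/2$ and $r^{n_0}\le\sqrt\xi$. We also use $\mathbb E|G^\nu|\le\sqrt{\nu!}$.

Let $q$ be the density of $a+\sqrt d\,G$, and let $\zeta=\sqrt q-\sqrt\gamma$. By data processing, $\int\zeta^2\le D(\gamma\|q)\le\xi$. Since $q-\gamma=2\sqrt\gamma\,\zeta+\zeta^2$ and $\zeta^2\le q+\gamma$, Hölder's inequality gives
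$$\Big|\int F(q-\gamma)\Big|\le2\sqrt\xi\,\|F\|_{L^2(\gamma)}+\xi^{3/4}\Big(\int F^4(q+\gamma)\Big)^{1/4}.$$
Take $F=h_\nu^d$ and $n=|\nu|$. The left side equals $|\mathbb Ea^\nu-\mathbb E(rG)^\nu|/\sqrt{\nu!}$. By (7), $\|F\|_{L^2(\gamma)}\le(1+r^2)^{n/2}$. By (8) with $\epsilon=1/25$, the last factor is at most $C5^n$. Since $5^{n_1}\le\xi^{-1/4}$,
$$|\mathbb Ea^\nu-\mathbb E(rG)^\nu|\le C\sqrt{\xi\,\nu!}\,(1+r^2)^{n/2},\qquad n\le n_1+1.\tag{30}$$

Expand $\|a\|^{2m}=\sum_{|\mu|=m}\frac{m!}{\mu!}a^{2\mu}$. There are polynomially many terms, and $\frac{m!}{\mu!}\sqrt{(2\mu)!}\le2^mm!\le\sqrt{(2m+1)!}$. Thus (30) and $r^{n_0}\le\sqrt\xi$ give
$$\mathbb E\|a\|^n\le C\sqrt{\xi\,n!}\,(1+r)^n\tag{31}$$
for even $n\in[n_0,n_1+1]$. By Cauchy–Schwarz, (31) holds for all integers $n\in[n_0,n_1]$.

Let $\mathcal E=\{\|a\|>2\sqrt{n_0}\}$. For $n\le n_0$, using $n_0!\le n!\,n_0^{n_0-n}$,
$$\mathbb E[\|a\|^n1_{\mathcal E}]\le(2\sqrt{n_0})^{n-n_0}\,\mathbb E\|a\|^{n_0}\le C\sqrt{\xi\,n!}\,(1+r)^n(3/4)^{n_0-n}.\tag{32}$$
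The case $n=0$ gives the bound on $\mathbb P[\mathcal E]$, with $2\eta=10^{-6}\log(4/3)$.

We claim that, for every $\nu$,
$$|\mathbb E\tilde a^\nu-\mathbb E(rG)^\nu|\le C\sqrt{\xi\,\nu!}\,(1+r)^{|\nu|}.\tag{33}$$
For $n=|\nu|\le n_1$ this follows from (29)–(32). For $n>n_1$ we have $r^n\le\sqrt\xi$, and (29) gives
$$\frac{|\tilde a^\nu|}{\sqrt{\nu!}}\le\Big(\frac{4en_0}n\Big)^{n/2}\le e^{-7n/2}\le\sqrt\xi.$$
This proves (33).

For $\nu\ne0$ we have $\mathbb Eh_\nu^{r^2}(rG)=0$. Expanding $h_\nu^{r^2}$ in the normalized monomials $h_\mu^0$ by (7) and applying (33) gives (18).

For (19), normalize the supremum to one and write $\Phi=\sum c_\nu z^\nu/\sqrt{\nu!}$. By (6) with $\omega=\sqrt\tau>\tau$, we have $|c_\nu|\le C\tau^{|\nu|/4}$. The series can be integrated term by term, since $\tilde a$ is bounded and $\mathbb E|(rG)^\nu|\le\sqrt{\nu!}$. For $r$ so small that $\tau^{1/4}(1+r)<1$, summing (33) gives (19). ∎

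*Proof of Lemma 4.* For $s\in[0,1]$ consider the entire function
$$\mathcal G_s(z)=e^{-s\,z\cdot z/2}\int e^{z\cdot y}\mathcal L(dy)=\sum_\nu\mathcal L(h_\nu^s)\frac{z^\nu}{\sqrt{\nu!}}.$$
The hypothesis and $|s-1/2|\le1/2$ give
$$|\mathcal G_{1/2}(z)|\le C(1+\|z\|)e^{\|z\|^2/4},\qquad|\mathcal G_s(z)|^2\le|\mathcal G_{1/2}(z)|^2e^{\|z\|^2/2}.$$
Put $\omega=\tau^{-2}-1/2$. The second inequality and (6) imply
$$\sum_\nu\tau^{2|\nu|}\mathcal L(h_\nu^s)^2\le C\sum_\nu\omega^{-|\nu|}\mathcal L(h_\nu^{1/2})^2.\tag{34}$$
The choice of $\rho_1$ means that $\rho_1^2\omega>1/2$. So the first inequality and (6) give
$$\sum_\nu(\rho_1^2\omega)^{-|\nu|}\mathcal L(h_\nu^{1/2})^2\le C.$$
The terms with $|\nu|\ge j$ on the right of (34) therefore sum to at most $C\rho_1^{2j}$. For $|\nu|=n<j$, (7) and $\omega>1/2$ give
$$\omega^{-n}\mathcal L(h_\nu^{1/2})^2\le3^n(n+1)^k\max_{|\mu|<j}\mathcal L(h_\mu^s)^2.$$
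There are at most $j^k$ such indices, and $3^jj^{2k}\le C4^j$. ∎
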